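# On Admissibility of Kernels for Regularized Volterra Series Identification of Wiener-Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Mu and Chen designed kernels for the Volterra maps of Wiener-Hammerstein (WH) systems by imitating the optimal kernel. We ask whether a single other kernel can have a smaller mean square error (MSE) than theirs for all WH systems at once. We consider finite impulse response blocks, a polynomial nonlinearity of order $M\ge2$ and fixed, nondegenerate hyper-parameters. The answer is yes for every persistently exciting input, and for white Gaussian input at every sample size when the MSE is averaged over the input. No redesign of the off-diagonal blocks avoids this. We then study the largest factor by which the MSE can be uniformly reduced, over all deterministic experiments and error weights. For the block-diagonal kernel of Wiener systems it is at most 2, and 2 is sharp. For the kernel with exponentially decaying off-diagonal blocks it is infinite, provided $M\ge3$ and the two highest orders are present. For Wiener systems with white input, in the limit of low signal-to-noise ratio and long memory, all but a fraction $4M(3/4)^M$ of the variance of a kernel of pure order $M$ can be removed without increasing the bias for any system. Finally, we give an admissible kernel with the same hyper-parameters and the same $O(N^3)$ complexity.

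**Keywords:** Wiener-Hammerstein systems, Volterra series, kernel-based regularization, admissibility.

## 1 Introduction

A Volterra series has so many coefficients that it can rarely be estimated without prior knowledge. The kernel-based regularization method supplies this knowledge through a positive semidefinite matrix $P$. It was developed for linear systems [2,3], and kernels for Volterra series can be found in, e.g., [4,5,6]. If the true parameter is $\theta$, the best choice is the *optimal kernel* $\theta\theta^T$ [2]. Since $\theta$ is unknown, one designs a kernel that resembles $\theta\theta^T$.

Xu, Mu and Chen [1] carried out this design for Wiener-Hammerstein (WH) systems. Here the optimal kernel contains a product of values of the first impulse response $g_1$. They grouped these values in pairs, replaced each pair by a kernel $\kappa_1$, and replaced each unpaired value by a function $\zeta$. We call the result the *product kernel*. It has nonzero off-diagonal blocks, costs $O(N^3)$ operations for $N$ samples, and outperformed earlier kernels in their simulations.

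Normally a change of kernel helps for some systems and hurts for others. When $\theta$ is unrestricted this is unavoidable: every kernel is *admissible*, meaning that it cannot be improved for all systems simultaneously. The optimal kernels of WH systems, however, satisfy linear identities that an imitation may violate. In this paper, we ask whether the product kernel is admissible on the class of systems for which it was designed. For finite impulse response (FIR) blocks and fixed hyper-parameters, we show the following.

1. Under an excitation condition, every nondegenerate product kernel is beaten by another kernel at every WH system. This remains true for all choices of the off-diagonal blocks (Theorem 3.2).
2. With a deterministic input, the block-diagonal kernel for Wiener systems is never uniformly beaten by more than a factor 2, and this is sharp. The kernel DC-decay of [1], with $M\ge3$ and its two highest orders present, is uniformly beaten by an arbitrarily large factor for suitable inputs and error weights (Theorem 4.1).
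3. For Wiener systems with white Gaussian input, we bound the efficiency of the product kernel in the limit of low signal-to-noise ratio (SNR) and long memory. The bound is exact for kernels with only odd orders (Theorem 4.2).

Two streams of earlier work are related. *The first* is the general theory of admissible linear estimators. Their connection with Bayes linear estimators is classical [7,8], and dominating estimators can be found by convex optimization [9]. Our Theorem 3.1 adapts this theory to kernels, using the Bregman projection argument that [10] gives for de Finetti's theorem on incoherent forecasts. It serves as a tool, and the contribution of this paper is the three results above. *The second* compares ridge regression with other families of spectral estimators up to constant factors [11,12]. There the parameter is unstructured. Here the improvement comes entirely from the WH structure. To our knowledge, admissibility on a class of block-oriented systems has not been studied before.

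Section 2 states the problem. Section 3 settles admissibility, Section 4 measures the improvement, and Section 5 treats computation. Section 6 concludes, and the proofs are collected in Appendix A.

## 2 Preliminary and Problem Statement

Let $n_1\ge2$, $n_2\ge1$, $n=n_1+n_2-1$ and $M\ge2$. Let $\Theta$ be the Euclidean space of tuples $\theta=(h_1,\dots,h_M)$ of symmetric Volterra maps with lags $0,\dots,n-1$, with the entrywise inner product. Put $\phi(x)=(x,x^{\otimes2},\dots,x^{\otimes M})\in\Theta$. The model is

$$y(t)=\phi(\mathbf u_t)^T\theta+v(t),\qquad t=1,\dots,N,\tag{1}$$

where $\mathbf u_t=[u(t),\dots,u(t-n+1)]^T$ is known and $v$ is zero-mean white noise with variance $\sigma^2>0$. The offset $h_0$, a hyper-parameter in [1], is set to zero.

Let $Y$ collect the outputs and let $\Phi$ have rows $\phi(\mathbf u_t)^T$. The input is either deterministic, or random and independent of $v$ with $\mathbb E\|\Phi\|^2<\infty$.

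### 2.1 The kernel-based regularization method

A kernel $P\succeq0$ on $\Theta$ gives the estimate

$$\hat\theta_P=L_PY,\qquad L_P=P\Phi^TS_P^{-1},\qquad S_P=\Phi P\Phi^T+\sigma^2I.\tag{2}$$

More generally, a *linear estimator* is $LY$, where $L$ may depend on the input. For a fixed weight $W\succ0$, its MSE is

$$R(L,\theta)=\mathbb E\,(LY-\theta)^TW(LY-\theta)=\theta^TA_L\theta+V_L,\tag{3}$$

where $A_L=\mathbb E(I-L\Phi)^TW(I-L\Phi)$ and $V_L=\sigma^2\mathbb E\operatorname{tr}(L^TWL)$ are assumed finite. We call the two terms the squared bias and the variance. For a random input, both are averaged over the input. When $L=L_P$, we write $R(P,\theta)$, $A_P$ and $V_P$.

### 2.2 Wiener-Hammerstein systems and the product kernel

Let $\mathcal H\subset\Theta$ be the set of WH systems, whose Volterra maps are

$$h_m(t_1,\dots,t_m)=b_m\sum_{\tau}g_2(\tau)\prod_{i=1}^mg_1(t_i-\tau).\tag{4}$$

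Here $b_m\in\mathbb R$, $g_1\in\mathbb R^{n_1}$ and $g_2\in\mathbb R^{n_2}$ are arbitrary. Sequences are indexed from 0 and extended by zero. Wiener systems are the case $n_2=1$.

Let $K_i=[\kappa_i(t,s)]\in\mathbb R^{n_i\times n_i}$, $\zeta\in\mathbb R^{n_1}$ and $a_1,\dots,a_M\in\mathbb R$. For $p\le q$, the kernel of [1] between $h_p$ and $h_q$ is

$$a_pa_q\sum_{\tau,\tau'}\kappa_2(\tau,\tau')\prod_{i=1}^p\kappa_1(t_i-\tau,s_i-\tau')\prod_{i=p+1}^q\zeta(s_i-\tau').\tag{5}$$

We symmetrize (5) in the $t_i$ and in the $s_i$, which changes no predicted output, and denote the resulting kernel on $\Theta$ by $P^{\rm pr}$.

**Assumption 2.1** (nondegeneracy). $K_1\succ0$, $K_2\succ0$, $K_1-\zeta\zeta^T\succeq0$, $\kappa_2(0,n_2-1)\ne0$, and $a_m\neq0$ for some $m\ge2$.

The main examples in [1] use the diagonal correlated (DC) kernels $\kappa_i(t,s)=c_i^2e^{-\alpha_i(t+s)-\beta_i|t-s|}$. If $c_i\ne0$ and $\beta_i>0$, the conditions on $K_1,K_2,\zeta$ hold for all three choices of $\zeta$ made there:

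- *DC-bd* has $\zeta=0$ and is block diagonal.
- *DC-decay* has $\zeta(t)=c_1e^{-(\alpha_1+\beta_1)t}$, so $\zeta(0)^2=\kappa_1(0,0)$.
- *DC-ob* takes a finite sum of eigenfunctions of $\kappa_1$. The proof of [1, Corollary 3.1] gives $\zeta\zeta^T\preceq\rho K_1$ with $\rho<1$.

### 2.3 Problem statement

A kernel $P$ is *admissible* if no linear estimator satisfies $R(L,\theta)\le R(P,\theta)$ for all $\theta\in\mathcal H$ with strict inequality somewhere. Our goal is to decide whether $P^{\rm pr}$ is admissible and, if it is not, to find how much can be gained. For the first question we need excitation.

**Assumption 2.2.** $\mathbb E\,\Phi^T\Phi\succ0$.

For a deterministic input this is persistent excitation. For white Gaussian input it holds for every $N\ge1$, because a nonzero polynomial vanishes only on a null set. Thus records much shorter than the number of parameters are covered.

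**Remark 2.1.** Throughout, the hyper-parameters are arbitrary but fixed. The results apply conditionally if they are tuned on an independent record. We make no claim about tuning on the same record.

## 3 Admissible Kernel Design

Let $\mathcal C$ be the closed convex hull of the optimal kernels $\{\theta\theta^T:\theta\in\mathcal H\}$. It is a cone. For $\Pi\succeq0$, define

$$\bar R(L,\Pi)=\operatorname{tr}(A_L\Pi)+V_L,\quad r(\Pi)=\bar R(L_\Pi,\Pi),\quad D(\Pi,P)=\bar R(L_P,\Pi)-r(\Pi).$$

Thus $D(\Pi,P)$ is the average loss from using $P$ when the system is random with second moment $\Pi$.

**Theorem 3.1.** Under Assumption 2.2, a kernel $P$ is admissible if and only if $P\in\mathcal C$. If $P\notin\mathcal C$, then $D(\cdot,P)$ has a unique minimizer $P^\star$ on $\mathcal C$, the minimum $D^\star$ is positive, and

$$\theta^TA_{P^\star}\theta\le\theta^TA_P\theta\quad\text{for all }\theta\in\mathcal H,\qquad V_{P^\star}=V_P-D^\star.\tag{6}$$

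No linear estimator lowers the MSE on all of $\mathcal H$ by a constant larger than $D^\star$.

The criterion does not involve the input, the noise level or the weight. The kernel $P^\star$ depends on them, but not on the system or the measured output.

To apply the criterion, we represent $P^{\rm pr}$ as a second moment. Take independent vectors $w\sim\mathcal N(0,K_2)$ and $\xi_1,\dots,\xi_M\sim\mathcal N(\zeta,K_1-\zeta\zeta^T)$. Let $\vartheta\in\Theta$ consist of the symmetrizations of

$$a_m\sum_\tau w(\tau)\prod_{i=1}^m\xi_i(t_i-\tau),\qquad m=1,\dots,M.\tag{7}$$

By independence, the second moments of (7) are exactly (5), so $P^{\rm pr}=\mathbb E\,\vartheta\vartheta^T$. The product kernel therefore describes a product of $m$ independent filters, whereas a WH system contains the $m$-th power of one filter. The next theorem shows that no distribution on WH systems has these second moments.

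**Theorem 3.2.** Under Assumptions 2.1 and 2.2, $P^{\rm pr}$ is inadmissible: there is a kernel $P^\star$ and a constant $D^\star>0$ such that

$$R(P^\star,\theta)\le R(P^{\rm pr},\theta)-D^\star\qquad\text{for every WH system }\theta\in\mathcal H.$$

The same holds with $P^{\rm pr}$ replaced by any kernel that has the same $m$-th diagonal block, for some $m\ge2$ with $a_m\ne0$.

**Remark 3.1.** Better off-diagonal blocks are listed in [1] as a topic for future research. By the last statement, they cannot make the kernel admissible. The proof also excludes every diagonal block with output kernel $\prod_{i=1}^mx^TK^{(i)}y$, where $m\ge3$ and $K^{(i)}\succ0$. The highest-order block in [5] has this product form, and so does the one in [6] when its factors are positive definite.

## 4 The Size of the Improvement

### 4.1 Uniform reduction of the MSE

Define the *improvement factor* $F(P)$ as the supremum of all $c>0$ for which there are a deterministic input, a sample size, a noise variance, a weight $W\succ0$ and a kernel $\Pi$ with

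$$c\,R(\Pi,\theta)\le R(P,\theta)\qquad\text{for all }\theta\in\mathcal H.\tag{8}$$

No excitation is required here. Allowing all linear estimators in place of $\Pi$ gives the same number (Appendix A.3).

**Theorem 4.1.** Suppose that Assumption 2.1 holds.

1. If $n_2=1$ and $\zeta=0$, then $F(P^{\rm pr})\le2$. The constant 2 cannot be lowered, even for DC-bd kernels with $M=2$.
2. If $K_1-\zeta\zeta^T\succ0$, as for DC-bd and DC-ob, then $F(P^{\rm pr})<\infty$.
3. If $\zeta(0)^2=\kappa_1(0,0)$, as for DC-decay, and if $M\ge3$ and $a_{M-1}a_M\ne0$, then $F(P^{\rm pr})=\infty$.

**Remark 4.1.** The bound in part 1 is independent of the memory, the order and the sample size. It holds because each vector $P^{\rm pr}\phi(x)$ is then itself a Wiener system. Hence $P^{\rm pr}\Phi^T\Phi P^{\rm pr}$ belongs to $\mathcal C$, although $P^{\rm pr}$ does not.

**Remark 4.2.** DC-decay imposes exact linear relations on the coefficients $h_m(0,\dots,0)$, so it is plainly biased for systems that violate them. Part 3 says more: it loses by an arbitrary factor at *every* WH system, including those that satisfy the relations. For a WH system, the relation between the two highest orders implies a second relation, which the kernel does not use. Part 3 is a worst-case statement. Its proof uses two very large input samples and an ill-conditioned weight.

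### 4.2 A special case: Wiener systems with white input

We now fix a standard experiment and a standard loss. Let $n_2=1$, let the input be white Gaussian with unit variance, and let

$$W=\Sigma:=\mathbb E\,\phi(x)\phi(x)^T,\qquad x\sim\mathcal N(0,I_n).$$

Then $R$ is the mean square error in predicting the noise-free output on a fresh input. By (6), only the fraction $V_{P^\star}/V_P$ of the variance is needed to achieve the bias of $P$. We define the low-SNR *efficiency*

$$\operatorname{eff}(P)=\lim_{\sigma\to\infty}V_{P^\star}/V_P .$$

By rescaling the $a_m$ and $\zeta$, we may assume $K_2=1$ and $\|K_1\|_F=1$. Long memory is then expressed by $\|K_1\|_2\to0$. For the DC kernel this holds when $\beta_1>0$ is fixed, $\alpha_1\to0$ and $n_1\to\infty$.

**Theorem 4.2.** In this setting and under Assumption 2.1, $\operatorname{eff}(P^{\rm pr})$ exists and does not depend on $N$. Fix $a_1,\dots,a_M$ and expand $\sum_ma_m^2z^m=\sum_{k=0}^M\omega_k\mathrm{He}_k(z)$ in the probabilists' Hermite polynomials. Along every sequence of product kernels with $\|K_1\|_F=1$ and $\|K_1\|_2\to0$,

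$$\limsup\operatorname{eff}(P^{\rm pr})\le\frac{\sum_kk!\,\omega_k^2\,\pi_k}{\sum_kk!\,\omega_k^2},\qquad\pi_k=2^k\Big/\binom{2k}{k}.\tag{9}$$

If $a_m=0$ for all even $m$, the efficiency converges to the right-hand side. If only $a_M$ is nonzero, the right-hand side is at most $4M(3/4)^M$.

| $M$ | 3 | 5 | 7 | 9 |
|---|---|---|---|---|
| Limiting efficiency | 0.760 | 0.508 | 0.329 | 0.207 |

*Table 1. Values of (9) when only $a_M$ is nonzero.*

**Remark 4.3.** We have $\pi_k=k!/(2k-1)!!$. This is the fraction of the pairings of $t_1,\dots,t_k,s_1,\dots,s_k$ that join each $t_i$ to some $s_j$, which are the only pairings that the symmetrized kernel (5) retains.

**Remark 4.4.** At low SNR the MSE is mostly bias, so (9) is not a ratio of MSEs. It can be read as a ratio of sample sizes. To first order in $\sigma^{-2}$, the gain in MSE over the zero estimate is proportional to $N$. Appendix A.4 gives one kernel whose first-order gain is at least $1/\operatorname{eff}(P^{\rm pr})$ times that of $P^{\rm pr}$ at every Wiener system.

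## 5 Computational Aspects

The representation (7) suggests a repair: use the same filter in every factor. Let $P^{\rm tied}$ be the second moment of (7) with $\xi_1=\dots=\xi_M$. It has the same hyper-parameters as $P^{\rm pr}$.

Let $\Psi$ have rows $[u(t),\dots,u(t-n_1+1)]$ for $t=2-n_2,\dots,N$. Put $C=\Psi(K_1-\zeta\zeta^T)\Psi^T$, $\psi=\Psi\zeta$ and $\varphi(z)=\sum_ma_mz^m$.

**Proposition 5.1.** The kernel $P^{\rm tied}$ is admissible for every input, noise variance and weight. Its output kernel matrix is

$$[\Phi P^{\rm tied}\Phi^T]_{ts}=\sum_{\tau,\tau'}\kappa_2(\tau,\tau')\,Q^{\rm w}_{t-\tau,s-\tau'},$$

$$Q^{\rm w}_{ts}=\sum_{k=0}^M\frac{C_{ts}^k}{k!}d_k(t)d_k(s),\qquad d_k(t)=\sum_{j\ge0}\frac{C_{tt}^j}{2^jj!}\varphi^{(k+2j)}(\psi_t).$$

For fixed $M$ and $n\le N$, the predicted output and the empirical Bayes cost can be computed in $O(N^3)$ operations.

**Remark 5.1.** Averaging a nonlinearity over Gaussian weights is the classical construction of neural network kernels [13]. We do not claim that $P^{\rm tied}$ dominates $P^{\rm pr}$.

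**Remark 5.2.** The proof of (6) works for any closed convex cone of kernels that contains $\mathcal C$ and excludes $P$. A kernel dominating $P^{\rm pr}$ is therefore obtained by minimizing the convex function $D(\cdot,P^{\rm pr})$ over $\Pi\succeq0$ subject to one linear equation from Appendix A.2. This program is explicit, but we have no $O(N^3)$ algorithm for it.

## 6 Conclusion

For WH systems, a kernel that resembles the optimal kernel need not be admissible. Under the excitation condition, the admissible kernels are the mixtures of optimal kernels and their limits, and no nondegenerate product kernel is among them. The worst-case uniform loss is at most a factor 2 for the block-diagonal Wiener kernel, but can be unbounded for DC-decay. It remains open whether DC-bd with $n_2>1$ has a dimension-free bound, and whether a dominating kernel can be computed in $O(N^3)$ operations. We have not compared $P^{\rm tied}$ and $P^{\rm pr}$ numerically.

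## Appendix A

### A.1 Proof of Theorem 3.1

Let $B_P=I-L_P\Phi=(I+\sigma^{-2}P\Phi^T\Phi)^{-1}$. Since $B_P$ is invertible, $A_P\succ0$. Since $\|L_P\|\le\|P\|^{1/2}/(2\sigma)$, dominated convergence shows that $A_P$ and $V_P$ are finite and continuous in $P$. Completing the square gives

$$\bar R(L,\Pi)=r(\Pi)+\mathbb E\operatorname{tr}\big[W(L-L_\Pi)S_\Pi(L-L_\Pi)^T\big].\tag{A.1}$$

So $r=\min_L\bar R(L,\cdot)$ is concave and nondecreasing. With $\Delta=\Pi-P$, we have $(L_\Pi-L_P)S_\Pi=B_P\Delta\Phi^T$, and hence

$$D(\Pi,P)=\mathbb E\operatorname{tr}\big[WB_P\Delta\Phi^TS_\Pi^{-1}\Phi\Delta B_P^T\big].\tag{A.2}$$

The function $\bar R(L,\cdot)$ is affine and equals $R(L,\theta)$ at $\theta\theta^T$. Thus an affine inequality between MSEs on $\mathcal H$ extends to $\bar R$ on $\mathcal C$. We refer to this as *averaging*.

**Lemma A.1.** Let $A$ be symmetric, let $V\in\mathbb R$, and let $\Pi_0$ minimize $J(\Pi)=\operatorname{tr}(A\Pi)+V-r(\Pi)$ over $\mathcal C$. Then $\theta^TA_{\Pi_0}\theta\le\theta^TA\theta$ on $\mathcal H$, and $V_{\Pi_0}=V-J(\Pi_0)$.

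*Proof.* For $\Pi\in\mathcal C$ and $0<s<1$, put $\Pi_s=\Pi_0+s(\Pi-\Pi_0)$. From $r(\Pi_0)\le\bar R(L_{\Pi_s},\Pi_0)$ we get

$$0\le J(\Pi_s)-J(\Pi_0)\le s\operatorname{tr}[(A-A_{\Pi_s})(\Pi-\Pi_0)].$$

Divide by $s$ and let $s\to0$. The choice $\Pi=\Pi_0+\theta\theta^T$ gives the first claim. The choices $\Pi=0$ and $\Pi=2\Pi_0$ give $\operatorname{tr}[(A-A_{\Pi_0})\Pi_0]=0$, which is the second. ∎

Under Assumption 2.2, (A.2) is positive unless $\Pi=P$. Hence $r$ is strictly concave and $D(\cdot,P)$ is strictly convex. The latter has a positive minimum over the kernels at distance 1 from $P$, so by convexity it grows at least linearly. It therefore has a unique minimizer $P^\star$ on $\mathcal C$, and $D^\star>0$ if $P\notin\mathcal C$. Lemma A.1 with $(A,V)=(A_P,V_P)$ gives (6).

If $R(L,\cdot)\le R(P,\cdot)-e$ on $\mathcal H$, averaging gives $r(P^\star)\le\bar R(L_P,P^\star)-e$, that is, $e\le D^\star$.

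Finally, let $P\in\mathcal C$ and $R(L,\cdot)\le R(P,\cdot)$ on $\mathcal H$. Averaging gives $\bar R(L,P)\le r(P)$, so $L=L_P$ almost surely by (A.1). Thus $P$ is admissible. This last step does not use Assumption 2.2. ∎

### A.2 Proof of Theorem 3.2

If a quadratic form $q(\theta)=\theta^TJ\theta$ vanishes on $\mathcal H$, then $\operatorname{tr}(J\Pi)=0$ for all $\Pi\in\mathcal C$. By Theorem 3.1, it suffices to find such a form that depends only on $h_m$ and has $\mathbb Eq(\vartheta)\ne0$.

*Case $m\ge3$.* Let $\ell_{m,j}^T\theta$ be the value of $h_m$ with $j$ arguments equal to 1 and the others equal to 0. If $j<m$, only $\tau=0$ contributes to (4), so

$$\ell_{m,j}^T\theta=b_m\,g_2(0)\,g_1(0)^{m-j}g_1(1)^j\qquad(\theta\in\mathcal H,\ j<m).\tag{A.3}$$

Thus $q(\theta)=(\ell_{m,1}^T\theta)^2-(\ell_{m,0}^T\theta)(\ell_{m,2}^T\theta)$ vanishes on $\mathcal H$. The identity behind Newton's inequality is

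$$\Big(\frac1m\sum_iz_i\Big)^2-\frac{\sum_{i\ne j}z_iz_j}{m(m-1)}=\frac{\sum_{i<j}(z_i-z_j)^2}{m^2(m-1)}.$$

Applying it to $z_i=\xi_i(1)/\xi_i(0)$ and clearing denominators gives

$$q(\vartheta)=\frac{a_m^2w(0)^2}{m^2(m-1)}\sum_{i<j}\big(\xi_i(0)\xi_j(1)-\xi_i(1)\xi_j(0)\big)^2\prod_{l\ne i,j}\xi_l(0)^2 .$$

This has positive mean whenever the $\xi_i$ are independent with positive definite second moments, equal or not. That also proves Remark 3.1.

*Case $m=2$.* Put $e=n_1-1$, $f=n_2-1$ and

$$q(\theta)=h_2(0,e)\,h_2(f,e+f)-h_2(0,0)\,h_2(e+f,e+f).$$

An argument $0$ forces $\tau=0$, and an argument $e+f$ forces $\tau=f$. On $\mathcal H$, both products therefore equal $b_2^2g_2(0)g_2(f)g_1(0)^2g_1(e)^2$, and $q$ vanishes. On the other hand,

$$q(\vartheta)=\tfrac14a_2^2\,w(0)w(f)\big(\xi_1(0)\xi_2(e)-\xi_1(e)\xi_2(0)\big)^2 .$$

Its mean is $\frac12a_2^2\kappa_2(0,f)\big(\kappa_1(0,0)\kappa_1(e,e)-\kappa_1(0,e)^2\big)\ne0$. ∎

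### A.3 Proof of Theorem 4.1

Write $P=P^{\rm pr}$. We first show that linear estimators may be used in (8). Suppose $cR(L,\cdot)\le R(P,\cdot)$ on $\mathcal H$, and let $\eta>0$. In Lemma A.1, take $A=A_L+\eta A_P$ and $V=V_L$. Then $J(\Pi)\ge\eta\operatorname{tr}(A_P\Pi)$, so a minimizer $\Pi_0$ exists and $J(\Pi_0)\ge0$. The lemma gives

$$R(\Pi_0,\theta)\le R(L,\theta)+\eta\,\theta^TA_P\theta\le(c^{-1}+\eta)R(P,\theta)\qquad(\theta\in\mathcal H),$$

and $\eta$ is arbitrary.

**Part 1, upper bound.** Here $P\phi(x)=\big(\kappa_2(0,0)\,a_m^2(K_1x)^{\otimes m}\big)_m\in\mathcal H$. Therefore

$$\Pi=\sigma^{-2}P\Phi^T\Phi P=\sigma^{-2}\sum_tP\phi(\mathbf u_t)\big(P\phi(\mathbf u_t)\big)^T\in\mathcal C.$$

Since $B_PP\Phi^T=\sigma^2L_P$, we have $\operatorname{tr}(A_P\Pi)=V_P$, so $\bar R(L_P,\Pi)=2V_P$. With $Q=\Phi P\Phi^T$, the matrix inversion lemma gives

$$r(\Pi)=\sigma^2\operatorname{tr}\big[WP\Phi^T(Q^2+\sigma^4I)^{-1}\Phi P\big]\ge\sigma^2\operatorname{tr}\big[WP\Phi^T(Q+\sigma^2I)^{-2}\Phi P\big]=V_P.$$

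If $cR(L,\cdot)\le R(P,\cdot)$ on $\mathcal H$, averaging yields $cV_P\le2V_P$. So $c\le2$ when $V_P>0$. When $V_P=0$, taking $\theta=0$ forces $L=L_P=0$, and $c\le1$.

**Part 1, sharpness.** Take $M=2$, $K_2=1$, $K_1=I_n$, $a_1=1$ and $a_2^2=n^{-1/2}$. The MSEs below depend on the experiment only through $\Lambda=\Phi^T\Phi/\sigma^2$. Suppose first that $\Lambda=\Sigma$, that is,

$$\theta^T\Lambda\theta=\|h_1\|^2+2\|h_2\|^2+(\operatorname{tr}h_2)^2.$$

The matrices $\Lambda$ and $P$ are scalar on three orthogonal subspaces, and we choose $W$ likewise:

| Subspace | Dimension | $\Lambda$ | $P$ | $W$ |
|---|---|---|---|---|
| linear maps | $n$ | $1$ | $1$ | $1/n$ |
| $h_2\in\mathbb RI_n$ | $1$ | $n+2$ | $n^{-1/2}$ | $n^2$ |
| $\operatorname{tr}h_2=0$ | $n(n+1)/2-1$ | $2$ | $n^{-1/2}$ | $1$ |

A coordinate with values $\lambda,p$ has squared bias factor $(1+p\lambda)^{-2}$ and variance $p^2\lambda(1+p\lambda)^{-2}$. For a Wiener system $h_2$ has rank at most one, so its component along $I_n$ has squared norm $\|h_2\|^2/n$. As $n\to\infty$, each of the last two rows therefore contributes $(1+o(1))(\|h_2\|^2+n)$ to $R(P,\theta)$, uniformly on $\mathcal H$.

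Now take the least squares estimate and delete its component in the third subspace. Its MSE is at most $\|h_2\|^2+1+n^2/(n+2)\le\|h_2\|^2+n$. This gives the factor $2-o(1)$.

For fixed $n$, $R(P,\theta)$ is bounded below by a positive multiple of $1+\|\theta\|^2$. Small changes of $P$ and $\Lambda$ thus change both MSEs by at most a small multiple of $R(P,\theta)$. Now $I_n$ is a limit of DC kernels ($\alpha_1\to0$, $\beta_1\to\infty$). Also $\Lambda\to\Sigma$ for almost every white Gaussian input when $\sigma^2=N\to\infty$. This proves sharpness.

**Part 2.** A vector $\lambda$ lies in $\ker P$ if and only if $\lambda^T\vartheta=0$ almost surely. The Gaussian vector $(w,\xi_1,\dots,\xi_M)$ is now nondegenerate, so this means that $\lambda^T\vartheta$ is the zero polynomial. Its part of degree $m+1$ is multilinear and symmetric in $\xi_1,\dots,\xi_m$. By polarization, this part vanishes if and only if it vanishes for $\xi_1=\dots=\xi_m$.

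Hence the range of $P$ is spanned by WH systems. Summing the optimal kernels of a basis of such systems and rescaling gives $\Pi\in\mathcal C$ with $P\preceq\Pi\preceq C_0P$ for some $C_0\ge1$. In every experiment,

$$\bar R(L_P,\Pi)\le C_0\,r(P)\le C_0\,r(\Pi),\qquad r(\Pi)>0.$$

Averaging gives $F(P)\le C_0$.

**Part 3.** Let $\epsilon>0$ be small. Below, $C$ denotes positive constants independent of $\epsilon$, $\theta$ and the amplitudes $s,s'$.

*Step 1: two linear relations.* The hypothesis gives $\xi_i(0)=\zeta(0)\ne0$ almost surely. Since $K_1\succ0$, the variable $\xi_i(1)$ then has positive variance. Put $\ell=\ell_{M,0}$ and

$$\delta_j=\frac{\ell_{M,j}}{a_M\zeta(0)^M}-\frac{\ell_{M-1,j}}{a_{M-1}\zeta(0)^{M-1}},\qquad j=0,1.$$

The vectors $\delta_0$ and $\delta_1$ are orthogonal. From (7), $\ell_{m,0}^T\vartheta=a_m\zeta(0)^mw(0)$ for every $m$, and

$$\delta_1^T\vartheta=\frac{w(0)}{\zeta(0)}\Big(\frac1M\sum_{i\le M}\xi_i(1)-\frac1{M-1}\sum_{i<M}\xi_i(1)\Big).$$

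Consequently

$$P\delta_0=0,\qquad\ell^TP\ell>0,\qquad\ell^TP\delta_1=0,\qquad P\delta_1\ne0.\tag{A.4}$$

We claim that every $\theta\in\mathcal H$ satisfies

$$|\delta_1^T\theta|\le\epsilon^{-1}|\delta_0^T\theta|\qquad\text{or}\qquad|\delta_1^T\theta|+|\ell^T\theta|\le C\epsilon\|\theta\|.\tag{A.5}$$

Since $M-1\ge2$, (A.3) gives $g_1(0)\,\delta_1^T\theta=g_1(1)\,\delta_0^T\theta$. So the first alternative holds if $|g_1(0)|>\epsilon\|g_1\|$.

For the other case, note that $h_m$ has generating polynomial $b_mG_2(z_1\cdots z_m)\prod_iG_1(z_i)$, where $G_i(z)=\sum_tg_i(t)z^t$. This product is nonzero when its factors are. Compactness of the unit spheres then gives $|b_m|\|g_2\|\|g_1\|^m\le C\|h_m\|$. Each expression (A.3) contains a factor $g_1(0)$, so the second alternative holds if $|g_1(0)|\le\epsilon\|g_1\|$.

*Step 2: the experiment.* Let $\sigma=1$. Fix an input segment that ends with $n$ zeros and whose regression matrix $\Phi_0$ has full column rank. One exists because the vectors $\phi(x)$ span $\Theta$. Append two samples $s=\epsilon^{-2}$ and $s'$. Their regressors $\phi_1,\phi_2$ satisfy

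$$\phi_1=\sum_ms^m\ell_{m,0},\qquad(s')^{-M}\phi_2\to\ell\quad\text{as }s'\to\infty.$$

Let $G=(\Phi^T\Phi)^{-1}$ and $\|x\|_G^2=x^TGx$. Then $\|\phi_i\|_G\le1$ and $\|x\|_G\le C\|x\|$. It follows that $\|\ell\|_G\to0$ as $s'\to\infty$. The formula for $\phi_1$ then gives $\limsup_{s'\to\infty}\|\ell_{M-1,0}\|_G\le C/s$. For large $s'$ we thus have

$$\delta_0^TG\delta_0\le C\epsilon^4,\qquad\operatorname{tr}G\le C.\tag{A.6}$$

*Step 3: the kernel estimate.* The estimate $\hat\theta_P$ is the posterior mean for the prior $\mathcal N(0,P)$ and Gaussian noise. Divide the last observation by $(s')^M$ and let $s'\to\infty$. It becomes the noise-free observation $z=\ell^T\theta$. The prior covariance of the rescaled data has a nonsingular limit, since $\ell^TP\ell>0$. So the bias matrix and covariance of $\hat\theta_P$ converge to those of the posterior mean in the limiting experiment.

Under the prior, $\phi_1^T\theta$ is a multiple of $z$, so that posterior mean ignores the sample with regressor $\phi_1$. It equals

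$$\mu z+L_0(Y_0-\Phi_0\mu z),$$

where $Y_0$ is the output of the fixed segment and

$$\mu=\frac{P\ell}{\ell^TP\ell},\qquad P_0=P-\mu\ell^TP,\qquad L_0=P_0\Phi_0^T(\Phi_0P_0\Phi_0^T+I)^{-1}.$$

This limit does not depend on $s$. Its bias matrix is $(I-L_0\Phi_0)(I-\mu\ell^T)$, and the first factor is invertible. Its variance along $\delta_1$ is $\|L_0^T\delta_1\|^2$, which is positive because $P_0\delta_1=P\delta_1\ne0$. Hence we can fix $s'$ so large that (A.6) holds and

$$\|\theta\|\le C\big(\|B_P\theta\|+|\ell^T\theta|\big)\ \text{ for all }\theta,\qquad\operatorname{Var}(\delta_1^T\hat\theta_P)\ge1/C.\tag{A.7}$$

*Step 4: comparison.* Take $W=\epsilon^{-3}\delta_0\delta_0^T+\delta_1\delta_1^T+\epsilon I$. By (A.4), $\delta_0^T\hat\theta_P=0$, so

$$R(P,\theta)\ge\epsilon^{-3}(\delta_0^T\theta)^2+\epsilon\|B_P\theta\|^2+1/C.$$

In the second alternative of (A.5), (A.7) gives $\|\theta\|\le C\|B_P\theta\|$ for small $\epsilon$. In both alternatives we therefore have $(\delta_1^T\theta)^2\le C\epsilon R(P,\theta)$.

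Let $LY$ be the orthogonal projection of the least squares estimate onto $\delta_1^\perp$. Its squared bias is at most $C(\delta_1^T\theta)^2$. By (A.6), its variance is at most $\epsilon^{-3}\delta_0^TG\delta_0+\epsilon\operatorname{tr}G\le C\epsilon$. Thus $R(L,\theta)\le C\epsilon R(P,\theta)$ on $\mathcal H$, and $F(P)=\infty$. ∎

### A.4 Proof of Theorem 4.2

*Step 1: the low-SNR limit.* Write $P=P^{\rm pr}$. Identify a symmetric matrix $\Pi$ with the function $\phi(x)^T\Pi\phi(y)$ of independent $x,y\sim\mathcal N(0,I_n)$. Its squared $L^2$ norm is $\|\Pi\|_\Sigma^2=\operatorname{tr}(\Sigma\Pi\Sigma\Pi)$.

For $\Pi\succeq0$, both $\|\sigma^2S_\Pi^{-1}-I\|$ and $\|B_\Pi-I\|$ are at most $\|\Pi\|\|\Phi\|^2/\sigma^2$, and $\Phi$ has all moments. By (A.2) and (3), uniformly on bounded sets of kernels,

$$\sigma^2D(\Pi,P)\to N\|\Pi-P\|_\Sigma^2,\qquad\sigma^2V_\Pi\to N\|\Pi\|_\Sigma^2 .$$

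By convexity, $P^\star$ converges to the $L^2$ projection $P^0$ of $P$ onto $\mathcal C$. Hence

$$\operatorname{eff}(P)=\|P^0\|_\Sigma^2/\|P\|_\Sigma^2 .$$

This is positive because the Wiener systems span $\Theta$. The same expansion gives

$$R(\Pi,\theta)=\theta^T\Sigma\theta-N\sigma^{-2}\big(2\langle\Pi,\theta\theta^T\rangle_\Sigma-\|\Pi\|_\Sigma^2\big)+O(\sigma^{-4}).$$

Since $\langle P^0,\theta\theta^T\rangle_\Sigma\ge\langle P,\theta\theta^T\rangle_\Sigma$ on $\mathcal H$, the kernel $P^0/\operatorname{eff}(P)$ has the property stated in Remark 4.4.

*Step 2: expansion of the kernel.* The set of Wiener systems and the law of $x,y$ are rotation invariant. So we may assume $K_1=\operatorname{diag}(\mu_i)$, with $\sum_i\mu_i^2=1$ and $\max_i\mu_i\to0$. Put $Z=x^TK_1y$. Then

$$\phi(x)^TP\phi(y)=\sum_{p,q}a_pa_qZ^{\min(p,q)}(\zeta^Tx)^{(p-q)_+}(\zeta^Ty)^{(q-p)_+}.$$

For polynomials of bounded degree in Gaussian variables, all finite $L^p$ norms are equivalent, with constants independent of the number of variables [14, Chapter 5]. Since $\|\zeta\|^2\le\|K_1\|_2\to0$, the terms with $p\ne q$ tend to zero in $L^2$.

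Let $X_i=\mu_ix_iy_i$, $T_j=\sum_iX_i^j$ and $U_k=k!\sum_{|I|=k}\prod_{i\in I}X_i$. Then $T_1=Z$, $T_2\to1$ and $T_j\to0$ for $j\ge3$, in $L^2$ and hence in all finite moments. Newton's identities read

$$\sum_kU_k\frac{t^k}{k!}=\exp\Big(T_1t-T_2\frac{t^2}2+T_3\frac{t^3}3-\cdots\Big).$$

So $U_k-\mathrm{He}_k(Z)\to0$ and $P-\sum_k\omega_kU_k\to0$ in $L^2$. The $U_k$ are orthogonal, and $\|U_k\|^2\to k!$.

*Step 3: projection.* For multi-indices $\alpha,\nu$, let

$$H_\alpha(x)=\prod_i\frac{\mathrm{He}_{\alpha_i}(x_i)}{\alpha_i!},\qquad s_{p,\nu}=\sum_{\alpha\le\nu,\ |\alpha|=p}H_\alpha(x)H_{\nu-\alpha}(y).$$

The $s_{p,\nu}$ are mutually orthogonal, and $\|s_{p,\nu}\|^2=\binom{|\nu|}p/\nu!$. For a unit vector $g$, the generating function of the Hermite polynomials gives

$$\mathrm{He}_p(g^Tx)\,\mathrm{He}_q(g^Ty)=p!\,q!\sum_{|\nu|=p+q}g^\nu s_{p,\nu}.\tag{A.8}$$

Hence $\mathcal C$ lies in the span $\mathcal S$ of the $s_{p,\nu}$ with $|\nu|\le2M$.

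Identify a set $I$ of size $k$ with its indicator multi-index. The monomial $\prod_{i\in I}x_iy_i$ has inner product 1 with $s_{k,2I}$ and is orthogonal to every other $s_{p,\nu}$. Moreover, $\|s_{k,2I}\|^2=1/\pi_k$. So the projection of $U_k$ onto $\mathcal S$ is

$$\tilde U_k=k!\,\pi_k\sum_{|I|=k}\mu^Is_{k,2I},\qquad\|\tilde U_k\|^2=\pi_k\|U_k\|^2,$$

and the $\tilde U_k$ are orthogonal. If $\tilde P$ is the projection of $P$ onto $\mathcal S$, then

$$\|P^0\|^2=\|\tilde P\|^2-\operatorname{dist}(\tilde P,\mathcal C)^2 .$$

This proves (9).

*Step 4: equality.* If only odd orders are present, then $\omega_k=0$ for even $k$, and all $\omega_k\ge0$. For odd $k$, the function $\|g\|^k\mathrm{He}_k(g^Tx/\|g\|)$ has no constant term and is a Wiener system. By (A.8), the mean of its optimal kernel over $g\sim\mathcal N(0,K_1)$ is

$$(k!)^2\sum_{|\alpha|=k}\mu^\alpha\prod_i(2\alpha_i-1)!!\;s_{k,2\alpha}\in\mathcal C.$$

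The terms with some $\alpha_i\ge2$ have total squared norm $O(\sum_i\mu_i^4)\to0$. The other terms sum to $(k!/\pi_k)\tilde U_k$. Thus $\operatorname{dist}(\tilde P,\mathcal C)\to0$, which gives equality in the limit.

*Step 5: a single order.* For $z^M$ and $M=k+2j$,

$$k!\,\omega_k^2=M!\binom Mk\binom{2j}j4^{-j}\le M!\binom Mk,\qquad\sum_kk!\,\omega_k^2=(2M-1)!!=\frac{M!}{\pi_M}.$$

The bound $\binom{2k}k\ge4^k/(2\sqrt k)$ for $k\ge1$ gives $\pi_k\le2\sqrt M\,2^{-k}$ for $0\le k\le M$. The right-hand side of (9) is therefore at most $4M\,2^{-M}\sum_k\binom Mk2^{-k}=4M(3/4)^M$. ∎

### A.5 Proof of Proposition 5.1

With tied filters, (7) is a random WH system, so $P^{\rm tied}\in\mathcal C$. It is admissible by the last step of Appendix A.1.

The vector $z=\Psi\xi_1$ has law $\mathcal N(\psi,C)$ and is independent of $w$. So the output kernel is the stated convolution with $Q^{\rm w}_{ts}=\mathbb E\varphi(z_t)\varphi(z_s)$. Comparing coefficients in

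$$\mathbb Ee^{\lambda z_t+\lambda'z_s}=e^{\lambda\lambda'C_{ts}}\,\mathbb Ee^{\lambda z_t}\,\mathbb Ee^{\lambda'z_s}$$

gives the formula for $Q^{\rm w}$ with $d_k(t)=\mathbb E\varphi^{(k)}(z_t)$. Taylor expansion at $\psi_t$ gives the formula for $d_k(t)$.

Forming $C$ costs $O(N^3)$ and forming $Q^{\rm w}$ costs $O(N^2)$. The convolution costs $O(N^2\log N)$ by the fast Fourier transform. The kernel between a test window and the data is computed in the same way. One Cholesky factorization of $S_{P^{\rm tied}}$ then gives the prediction and the empirical Bayes cost in $O(N^3)$ operations. ∎
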